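# Short Proofs of the Bayes-Optimal Scorers for Bipartite Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much machinery is needed to find the Bayes-optimal scorers of a bipartite ranking risk? Menon and Williamson (2014) found them using Cauchy's functional equation and the calculus of variations. We give direct proofs that use neither. Their characterisation of the losses with a decomposable optimal pair-scorer follows by repeatedly halving the log-odds of a three-point distribution. Their equation for convex margin losses follows by testing against bounded scorers. Their equivalence of four ranking risks then needs only Hölder's inequality. The last two arguments also remove assumptions of finite support and bounded derivative.

**Keywords:** Bipartite ranking, proper composite losses, decomposability, p-norm push

## 1. The optimal scorer problem in bipartite ranking

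In bipartite ranking, one seeks a real-valued *scorer* that places positive instances above negative ones. A pairwise risk charges a loss on the difference between the scores of a random positive and a random negative instance. If each pair could be scored freely, this risk could be minimised one pair at a time. The difficulty is that the resulting *pair-scorer* need not be *decomposable*, that is, a difference of individual scores.

The central theorem of Menon and Williamson (2014), henceforth MW, concerns strictly proper composite losses with a differentiable link. It says that the optimal pair-scorer is decomposable for every distribution exactly when the link is a multiple of the logit. MW complete the picture with an implicit equation for convex margin losses, and with an equivalence between four risks, one of which is the p-norm push of Rudin (2009).

In this paper, we prove all three parts from the definitions. Beyond elementary calculus and convexity, we use only Fubini's theorem, monotone convergence, Fatou's lemma and Hölder's inequality.

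| Result of MW | Proved here as | No longer needed |
|---|---|---|
| Decomposable case (Prop. 8, Cor. 9) | Prop. 1, Cor. 2 | The auxiliary distribution on pairs; Cauchy's equation and its solution |
| Non-decomposable case (Prop. 11, Cor. 12) | Prop. 3, Cor. 4 | Gâteaux variations in all finite-risk directions; integrability of scorers; second derivatives |
| Four equivalent risks (Props. 16, 17) | Props. 5, 6 | The variational analysis of the push risk over pair-scorers; finite support |

After fixing definitions (§2) and risks (§3), we treat the bipartite risk (§4), the p-norm push (§5) and the equivalences (§6). Two boundary checks are in Appendix A.

## 2. Preliminary definitions

### 2.1. Notation and distributions

Let $\sigma(u)=1/(1+e^{-u})$, and let $[\![\cdot]\!]$ denote an indicator. The instance space $\mathcal X$ has measurable singletons and at least three points. All functions are taken to be measurable.

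A distribution $D$ on $\mathcal X\times\{\pm1\}$ has marginal $M$, class-probability $\eta(x)=\Pr[\mathsf Y=1\mid x]$ and base rate $\pi\in(0,1)$. With respect to $M$, the two classes have densities
$$P=\eta/\pi,\qquad Q=(1-\eta)/(1-\pi).$$
Throughout, $\mathsf X\sim P$ and $\mathsf X'\sim Q$ are independent. The *log-odds* are $r=\sigma^{-1}\circ\eta$; they differ from $\log(P/Q)$ by a constant. We call $D$ *regular* if $0<\eta<1$ almost everywhere.

### 2.2. Scorers

A *scorer* is a function $s:\mathcal X\to\mathbb R$, and a *pair-scorer* is a function $T:\mathcal X\times\mathcal X\to\mathbb R$. Put $\mathrm{Diff}(s)(x,x')=s(x)-s(x')$. Pair-scorers of this form are *decomposable*. Since risks ignore null sets, we identify functions that agree almost everywhere under $M$ or $M\otimes M$.

### 2.3. Loss functions

A *loss* $\ell$ is a pair of functions $\ell_1,\ell_{-1}:\mathbb R\to[0,\infty)$. It is a *margin loss* if $\ell_y(v)=\phi(yv)$ for some $\phi$.

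A loss is *strictly proper composite*, with injective *link* $\Psi:(0,1)\to\mathbb R$, if $\Psi(c)$ is the unique minimiser of $c\ell_1+(1-c)\ell_{-1}$ for each $c\in(0,1)$ (Reid and Williamson, 2010). Writing $h=\Psi\circ\sigma$ and rescaling the weights, this says that
$$(\forall\alpha,\beta>0)\quad \operatorname*{argmin}_{v\in\mathbb R}\ \{\alpha\,\ell_1(v)+\beta\,\ell_{-1}(v)\}=h\big(\log(\alpha/\beta)\big).\tag{1}$$
Note that $\Psi^{-1}(v)=\sigma(av)$ is equivalent to $h(u)=u/a$.

## 3. The classification and bipartite risks

The *classification risk* of a scorer and the *bipartite risk* of a pair-scorer are
$$\mathbb L_\ell(s)=\int\big[\eta\,\ell_1(s)+(1-\eta)\,\ell_{-1}(s)\big]\,dM,$$
$$\mathbb L_{\mathrm{Bipart},\ell}(T)=\tfrac12\,\mathbb E\big[\ell_1(T(\mathsf X,\mathsf X'))+\ell_{-1}(T(\mathsf X',\mathsf X))\big].$$
An *optimal pair-scorer* minimises $\mathbb L_{\mathrm{Bipart},\ell}$. An *optimal scorer* minimises $s\mapsto\mathbb L_{\mathrm{Bipart},\ell}(\mathrm{Diff}(s))$. For the 0-1 loss $\ell_y(v)=[\![yv<0]\!]+\frac12[\![v=0]\!]$, the latter risk is one minus the area under the ROC curve (AUC).

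Both risks are finite at the zero function. So if a function uniquely minimises the integrand of such a risk at almost every point, it is the unique minimiser of the risk.

## 4. Bayes-optimal scorers for the bipartite risk

### 4.1. Pair-scorers

Exchanging the names of the variables in the second term of the bipartite risk gives
$$\mathbb L_{\mathrm{Bipart},\ell}(T)=\tfrac12\iint\big[P(x)Q(x')\,\ell_1(T(x,x'))+Q(x)P(x')\,\ell_{-1}(T(x,x'))\big]\,dM(x)\,dM(x').\tag{2}$$
For regular $D$, the logarithm of the ratio of the two weights is $r(x)-r(x')$. By Equation 1, a strictly proper composite loss therefore has the unique optimal pair-scorer
$$T^*(x,x')=h\big(r(x)-r(x')\big).\tag{3}$$

For the 0-1 loss and any $D$, the integrand in Equation 2 is minimised by giving $T(x,x')$ the sign of $\eta(x)-\eta(x')$ whenever that difference is nonzero. Hence
$$\eta=f\circ s\text{ with }f\text{ nondecreasing}\quad\Longrightarrow\quad s\text{ maximises the AUC}.\tag{4}$$

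### 4.2. Decomposable case

We can now prove the central theorem.

**Proposition 1 (Decomposability; MW, Proposition 8)** *Let $\ell$ be strictly proper composite, with a link $\Psi$ that is differentiable at $1/2$. The following are equivalent.*

1. *For every $D$, every optimal pair-scorer is decomposable.*
2. *There is $a\ne0$ such that $\Psi^{-1}(v)=1/(1+e^{-av})$ for all $v\in\mathbb R$.*

**Proof** ($1\Rightarrow2$) Fix $u\in\mathbb R$, and let $M$ be uniform on three points $x_-,x_0,x_+$ with log-odds $-u,0,u$. Decomposability gives $T^*(x_+,x_-)=T^*(x_+,x_0)+T^*(x_0,x_-)$, which by Equation 3 reads
$$h(2u)=2h(u).$$
Thus $h(0)=0$, and repeated halving gives
$$h(u)=2^n\,h(2^{-n}u)\longrightarrow h'(0)\,u\qquad(n\to\infty).$$
Since $h$ is injective, $h'(0)\ne0$. Take $a=1/h'(0)$.

($2\Rightarrow1$) For regular $D$, Equation 3 reads $T^*=\mathrm{Diff}(r/a)$. For other $D$, there is no optimal pair-scorer (Lemma 7). ■

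Three points are necessary. On a two-point space, any odd $h$ makes $T^*$ decomposable.

**Corollary 2 (MW, Corollary 9)** *Let $\ell$ be strictly proper composite with $\Psi^{-1}(v)=\sigma(av)$, where $a\neq0$. For every $D$, the optimal scorers are exactly the scorers of the form $\Psi\circ\eta+b$ with $b\in\mathbb R$. If $a>0$, they maximise the AUC.*

**Proof** Let $D$ be regular. The unique minimiser over all pair-scorers is $\mathrm{Diff}(r/a)$, so $s$ is optimal exactly when $\mathrm{Diff}(s)=\mathrm{Diff}(r/a)$. By Fubini's theorem, this means that $s-r/a$ is constant. Now $r/a=\Psi\circ\eta$, and Equation 4 gives the last claim.

If $D$ is not regular, then $\Psi\circ\eta$ is not real-valued and there is no optimal scorer (Lemma 7), so both sets are empty. ■

MW leave the sign condition in the last claim unstated. It is needed: the loss $\log(1+e^{yv})$ has $a=-1$ and reverses the ranking.

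### 4.3. Non-decomposable case

Let $\ell_y(v)=\phi(yv)$, with $\phi:\mathbb R\to[0,\infty)$ convex and differentiable. For any scorer $t$, write $\delta t=t(\mathsf X)-t(\mathsf X')$, so that its bipartite risk is $R(t)=\mathbb E\,\phi(\delta t)$. Given a candidate scorer $s$, put
$$W=\phi'(\delta s),\qquad A(v)=-\mathbb E\,\phi'\big(v-s(\mathsf X')\big),\qquad B(v)=-\mathbb E\,\phi'\big(s(\mathsf X)-v\big).$$

The idea is to move $s$ only *towards bounded scorers*. Convexity keeps the risk finite along such segments, and clipping shows that no other test is needed.

**Proposition 3** *For every $D$, a scorer $s$ is optimal if and only if $W$ is integrable and*
$$P\cdot(A\circ s)=Q\cdot(B\circ s).\tag{5}$$
*Here a product is read as zero where its density factor vanishes.*

**Proof** If $W$ is integrable and $t$ is bounded, Fubini's theorem gives
$$\mathbb E[W\,\delta t]=\int t\cdot\big(Q\cdot(B\circ s)-P\cdot(A\circ s)\big)\,dM.$$
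So for integrable $W$, Equation 5 is equivalent to
$$\mathbb E[W\,\delta t]=0\quad\text{for all bounded }t.\tag{6}$$

($\Rightarrow$) Let $s$ be optimal, so that $R(s)\le\phi(0)$, and let $t$ be bounded. For $0<\epsilon\le1$, the quotients
$$\frac{\phi\big(\delta s+\epsilon(\delta t-\delta s)\big)-\phi(\delta s)}{\epsilon}$$
are integrable by convexity, and have nonnegative mean by optimality. They decrease to $W(\delta t-\delta s)$ as $\epsilon\downarrow0$. By monotone convergence, this limit is integrable and has nonnegative mean.

Taking $t=0$ shows that $W\delta s$ is integrable. Then so is $W$, because $\phi'$ is bounded on $[-1,1]$. Therefore
$$\mathbb E[W\,\delta t]\ \ge\ \mathbb E[W\,\delta s]\quad\text{for all bounded }t.\tag{7}$$
The left side is linear in $t$ and bounded below, so it is zero.

($\Leftarrow$) Let $t$ be any scorer, let $u=t-s$, and let $u_n$ be $u$ clipped to $[-n,n]$. By convexity,
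$$\phi(\delta t)-W\delta u\ \ge\ \phi(\delta s)\ \ge\ 0.$$
Since $\delta u_n$ lies between $0$ and $\delta u$, and $\phi\geq0$, we also have $\phi(\delta t)-W\delta u_n\ge0$. Fatou's lemma and Equation 6 give
$$R(s)\le\mathbb E\big[\phi(\delta t)-W\delta u\big]\le\liminf_n\,\mathbb E\big[\phi(\delta t)-W\delta u_n\big]=R(t).\qquad■$$

Solving Equation 5 for $\eta$ gives the form stated by MW.

**Corollary 4 (MW, Proposition 11 and Corollary 12)** *Suppose also that $\ell$ is strictly proper composite, and that $\phi'$ is bounded or $D$ has finite support. Then $s$ is optimal if and only if*
$$\eta=f_s\circ s,\qquad\text{where}\quad f_s=\frac{\pi B}{\pi B+(1-\pi)A}.$$
*If $\phi'(0)<0$, every optimal $s$ maximises the AUC. If $\phi$ is strictly convex and $s$ is optimal, then $f_s$ is strictly monotone on a set containing almost every value of $s$, so that $s=f_s^{-1}\circ\eta$.*

**Proof** We have $\phi'(0)\ne0$, as otherwise $0$ would minimise both partial losses and $\Psi$ would be constant. Replacing $(\phi,s)$ by $(\phi(-\,\cdot),-s)$ changes neither the risk nor $f_s\circ s$, so we may assume $\phi'(0)<0$.

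Under the hypotheses, $W$ is bounded and $A,B$ are finite. Equation 5 is $\eta=f_s\circ s$ with the denominator cleared. The division is legitimate because an optimal $s$ takes its values in
$$I=\{v: A(v)\ge0,\ B(v)\ge0,\ A(v)+B(v)>0\}.$$
This is immediate if $\phi'<0$ everywhere, and Lemma 8 covers the remaining case.

Finally, $A$ is nonincreasing and $B$ is nondecreasing, so $f_s$ is nondecreasing on $I$ and Equation 4 applies. If $\phi$ is strictly convex, all three monotonicities are strict. ■

### 4.4. Relation to existing work

Proposition 1 and Corollaries 2 and 4 are due to MW. They build on results for convex margin losses by Uematsu and Lee (2017) and Gao and Zhou (2012), and MW attribute the strategy of both of their longer proofs to Uematsu and Lee. An expanded account is given by Menon and Williamson (2016). Our numbering and step-by-step comparisons refer to the 2014 text.

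Equations 2 and 3 are a compressed form of the standard symmetrisation found in MW's Lemmas 2 and 3 and in Gao and Zhou. Both papers also test decomposability on three instances. MW go on to derive Cauchy's equation in two variables, and cite the classification of its continuous solutions. We use equally spaced log-odds instead, so that the differentiability already assumed in the theorem finishes the proof in one limit. That limit is the classical uniqueness argument for Schröder's equation. It needs only a one-parameter family of distributions and a derivative at one point. The route through Cauchy's equation would, for its part, extend to links that are merely continuous.

In the non-decomposable case, MW differentiate the risk in every direction of finite risk. To split the resulting expectation, they assume finite support or a bounded $\phi'$, and in the second case they prove that every scorer of finite risk is integrable. They then invoke an optimality criterion from the calculus of variations. Proposition 3 needs none of these steps. MW suspected that their bound on $\phi'$ could be dropped. Proposition 3 replaces it by the integrability of $W$, which every optimal scorer satisfies.

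Differentiating along segments is a standard device of convex analysis. The clipping step is borrowed from the treatment of non-integrable potentials in optimal transport; see Beiglböck and Schachermayer (2011, Lemma 1.1).

## 5. Bayes-optimal scorers for the p-norm push

For $p>0$, the p-norm push risk with exponential loss is
$$\mathbb L_{\mathrm{push},p}(s)=\mathbb E_{\mathsf X'}\Big[\big(\mathbb E_{\mathsf X}\,e^{-(s(\mathsf X)-s(\mathsf X'))}\big)^p\Big]=\Big(\int Pe^{-s}\,dM\Big)^p\int Qe^{ps}\,dM.$$

**Proposition 5 (MW, Proposition 16, without finite support)** *For every $D$ and $p>0$, the minimisers of $\mathbb L_{\mathrm{push},p}$ are exactly the scorers of the form $r/(p+1)+b$ with $b\in\mathbb R$.*

**Proof** Let $D$ be regular. By Hölder's inequality,
$$\mathbb L_{\mathrm{push},p}(s)^{\frac1{p+1}}\ \ge\ \int\big(Pe^{-s}\big)^{\frac p{p+1}}\big(Qe^{ps}\big)^{\frac1{p+1}}\,dM=\int P^{\frac p{p+1}}Q^{\frac1{p+1}}\,dM.$$
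The right side lies in $(0,1]$ and does not depend on $s$. Equality holds exactly when $Pe^{-s}$ and $Qe^{ps}$ are proportional, that is, when $(p+1)s-r$ is constant.

If $D$ is not regular, both sets are empty (Lemma 7). ■

## 6. The four equivalent risks

Consider four ways of producing a pair-scorer.

1. Minimise $\mathbb L_\ell$ and apply $\mathrm{Diff}$.
2. Minimise $\mathbb L_{\mathrm{Bipart},\ell}$ over decomposable pair-scorers.
3. Minimise $\mathbb L_{\mathrm{Bipart},\ell}$ over all pair-scorers.
4. Minimise $\mathbb L_{\mathrm{push},p}$ and apply $\mathrm{Diff}$.

**Proposition 6 (MW, Proposition 17, without finite support)** *Let $\ell$ be strictly proper composite with $\Psi^{-1}(v)=\sigma(av)$, where $a\ne0$. For every $D$, methods 1–3 have the same set of outputs. If $a>1$ and $p=a-1$, so does method 4. This set is $\{\mathrm{Diff}(r)/a\}$ when $D$ is regular, and is empty otherwise.*

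**Proof** For regular $D$, Equation 1 shows that $r/a$ uniquely minimises $\mathbb L_\ell$. Methods 2, 3 and 4 are settled by Corollary 2, Equation 3 and Proposition 5 respectively. For other $D$, apply Lemma 7. ■

### 6.1. Relation to existing work

Ertekin and Rudin (2011) related the p-norm push to a classification risk for linear scorers on a finite sample. MW reach the unrestricted result in three steps. They derive an implicit equation for a general push risk over pair-scorers, verify a proposed solution, and transfer it to univariate scorers. The first step is the source of their finite support assumption. Proposition 5 bypasses these intermediate results, and we do not reprove them.

MW note the factorisation of the push risk at the end of the proof of their Proposition 14, where they suggest a constrained optimisation as another route. The inequality we apply to it is known in information theory, as the variational formula for a Rényi divergence of order in $(0,1)$. See Birrell et al. (2021), who also give an optimiser.

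## 7. Conclusion

We reproved MW's description of the Bayes-optimal bipartite scorers by three short arguments. The identity $h(2u)=2h(u)$ singles out the logit link, bounded scorers suffice to test optimality for convex margin losses, and the equality case of Hölder's inequality solves the p-norm push. As a consequence, the equivalence of the four risks holds without any assumption on the support.

## Appendix A. Boundary lemmas

These lemmas cover two cases that the proofs in MW leave aside. The first is non-attainment of the infimum, which MW exclude by convention. The second is a possible zero in the denominator of $f_s$.

**Lemma 7** *Suppose that $D$ is not regular. Then $\mathbb L_{\mathrm{push},p}$ has no minimiser. If $\ell$ is strictly proper composite with $\Psi^{-1}(v)=\sigma(av)$ and $a\ne0$, then $\mathbb L_\ell$ has no minimiser, and there is no optimal scorer or pair-scorer.*

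**Proof** By reflecting scores, assume $a>0$. For $v<v'$, consider the affine function
$$c\mapsto c\,\big[\ell_1(v')-\ell_1(v)\big]+(1-c)\,\big[\ell_{-1}(v')-\ell_{-1}(v)\big].$$
By strict properness, it is positive at $\sigma(av)$ and negative at the larger point $\sigma(av')$. It is therefore positive at $0$ and negative at $1$. So $\ell_{-1}$ is strictly increasing and $\ell_1$ is strictly decreasing.

Let $u=[\![\eta=1]\!]-[\![\eta=0]\!]$. Almost surely $u(\mathsf X)\ge0\ge u(\mathsf X')$, and with positive probability one of these inequalities is strict. Hence replacing $s$ by $s+u$, or $T$ by $T+\mathrm{Diff}(u)$, strictly lowers any finite value of each risk in the statement. Each risk is finite at zero, so none has a minimiser. ■

**Lemma 8** *In the setting of Corollary 4, let $s$ be optimal, and suppose that $\phi'(0)<0$ but $\phi'$ is not everywhere negative. Then $s(x)\in I$ for almost every $x$.*

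**Proof** The derivative $\phi'$ is continuous and nondecreasing, so it has a zero $m>0$. Let $S_+$ and $S_-$ be the supports of the laws of $s(\mathsf X)$ and $s(\mathsf X')$. Suppose that $A(v)\le0$ and $B(v)\le0$ for some $v\in S_+\cup S_-$.

By monotonicity, the left side of Equation 5 is nonpositive where $s\ge v$, and the right side is nonpositive where $s\le v$. Hence
$$\mathbb E\,W=-\int P\cdot(A\circ s)\,dM\ge0.$$
Equation 7 with $t=0$ gives $\mathbb E[W\delta s]\le0$. The nonnegative variable $W\cdot(\delta s-m)$ thus has mean at most zero, which forces $W=0$ almost surely. By independence and continuity, $\phi'(y-y')=0$ for all $y\in S_+$ and $y'\in S_-$. In particular, $y>y'$ for all such pairs.

If $v\in S_+$, fix $y'\in S_-$. Then $\phi'(y-v)\le\phi'(y-y')=0$ for all $y\in S_+$, and the inequality is strict for $y$ near $v$. So $B(v)>0$, a contradiction. Symmetrically, $v\in S_-$ gives $A(v)>0$.

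Thus, for almost every $x$, one of $A(s(x))$ and $B(s(x))$ is positive. The other cannot be negative, since Equation 5 would then force $P(x)=Q(x)=0$, whereas $\pi P+(1-\pi)Q=1$. ■
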